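\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\hk}{\widehat k}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hW}{\widehat W}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Change Point Localization by Moving Wald Statistics:\\ A Classification of Estimating Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MOSUM-Wald procedure places a change point where the M-estimators from two adjacent windows of length $G$ differ most. For general estimating functions its error is only known to be smaller than $G$. We determine for which smooth estimating functions the statistic always peaks at the change point. If the parameter is scalar, or a ratio of expectations with a common denominator, the error is $O_P(1)$ for every fixed change between ergodic time series. For every other estimating function, under identifiability and a richness condition on the sample space, the worst-case asymptotic error is at least $(2-\sqrt2)\,G$, even if the true covariance matrices are used as weights. For arbitrary constant weights the bound is $G/2$ and the richness condition is not needed. Both constants are sharp. In particular, the failure occurs for robust multivariate location, linear regression and Poisson regression. In simple linear regression the known bound $G$ cannot be improved by any constant factor.
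\end{abstract}

\section{Introduction}
Moving sum (MOSUM) procedures segment a time series by comparing the $G$ observations before each time point with the $G$ observations after it. For changes in the mean, \citet{EK} show that the local maxima of this comparison estimate fixed changes with error $O_P(1)$, which is the optimal rate.

\citet{KR} extend the method to parameters defined by an estimating function $H$. Their score statistic evaluates $H$ at one inspection parameter. It can overlook changes, but has error $O_P(1)$ for those it detects (their Theorem~3.6). Their Wald statistic compares the two local estimators. It detects every change in the parameter, but its error is only shown to be smaller than $G$ (their Theorem~3.2). This raises the question: \emph{for which estimating functions does the Wald statistic peak at the change point, whatever the change?}

A window that contains the change estimates the parameter of a mixture, and this parameter moves along a curve as the window slides. Such curves appear in \citet{ZJS}, who impose a condition on them in order to analyse self-normalized statistics. Unwanted peaks have been noticed in particular models. \citet{Messer} describes how a mean shift inflates moving variances. \citet[Remark~2.4]{KOC} find several peaks for a moving Wald statistic under linear trends. For statistics that split the whole sample, \citet[Proposition~2.12]{DVW} give sufficient conditions for differences of U-statistics to peak correctly, and \citet[Section~3.3]{Li} points out that a regression scan can peak at a wrong split. We are not aware of a classification, or of a lower bound for the error that holds across models.

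In this paper we show that only two things can happen. For scalar parameters and for ratios of expectations the error is always $O_P(1)$. For all other estimating functions the worst-case error is at least a universal fraction of the bandwidth, however weak the nonlinearity is. We determine this fraction exactly.

Ratios of expectations are familiar from decision theory. \citet{BGSS} and \citet{HO} prove that a rule whose value on pooled data lies strictly between its values on the parts is a weighted average, unless its range is contained in a line. Our classification is related to theirs, but its hypothesis only restricts the position of a peak, and for the Wald weights it does so in a single norm that is dictated by the data. The last step of our local argument is the classical fact that maps preserving lines are projective.

The paper is organized as follows. Section~\ref{s:signal} introduces the statistic, its signal and some examples. Section~\ref{s:main} contains the localization rates and the classification. In Section~\ref{s:reg} we verify the assumptions for the examples, and Section~\ref{s:ill} exhibits the effect in correctly specified models. Section~\ref{s:concl} concludes. All proofs are given in the appendix.

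\section{The MOSUM-Wald Statistic and Its Signal}\label{s:signal}
\subsection{Model and Statistic}
Let $\Theta\subset\R^p$ be open and connected, and let $H:\X\times\Theta\to\R^p$ be measurable in $x$ and three times continuously differentiable in $\theta$, with Jacobian $\nabla H$. We write $\nu H(\theta)=\int H(x,\theta)\,\nu(dx)$ for a signed measure $\nu$, and $\|v\|_W^2=v^TWv$.

As the procedure is local, we consider one change point $k^*=k^*_n$ and a bandwidth $G=G_n\to\infty$ with $2G\le k^*\le n-2G$. We observe
\[
X_i=X_i^{(1)}1_{\{i\le k^*\}}+X_i^{(2)}1_{\{i>k^*\}},\qquad i=1,\dots,n,
\]
where $X_i$ may contain regressors or lagged values. The two sequences have marginal laws $P$ and $Q$, which do not depend on $n$. Put $P_t=(1-t)P+tQ$ for $0\le t\le1$.

\begin{assumption}\label{a:data}
\begin{enumerate}[(a)]
\item Both $\{X_i^{(1)}\}_{i\in\mathbb Z}$ and $\{X_i^{(2)}\}_{i\in\mathbb Z}$ are stationary and ergodic.
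\item There is a compact $K\subset\Theta$ such that $\sup_{\theta\in K}(\|H(\cdot,\theta)\|+\|\nabla H(\cdot,\theta)\|)$ is integrable under $P$ and $Q$.
\item For each $t$ the function $P_tH$ has exactly one zero $\theta_t$ in $K$. It is an interior point, $P_t\nabla H(\theta_t)$ is invertible, and $\theta_0\ne\theta_1$.
\end{enumerate}
\end{assumption}

Let $\hth_{a,b}$ be a zero of $\sum_{i=a}^bH(X_i,\cdot)$ in $K$. The MOSUM-Wald estimator is any
\begin{equation}\label{e:est}
\hk\in\argmax_{|k-k^*|\le G}\|\hD_k\|^2_{\hW_k},\qquad \hD_k=\hth_{k+1,k+G}-\hth_{k-G+1,k}.
\end{equation}
The search range is discussed in Remark~\ref{r:range}. For a law $P$ with $PH(\theta)=0$ put
\[
V(P)=P\nabla H(\theta),\qquad \Sigma(P)=P(HH^T)(\theta),\qquad \Gamma(P)=V(P)^{-1}\Sigma(P)V(P)^{-T}.
\]
We consider three choices of positive definite weights.
\begin{itemize}
\item[$(\Gamma)$] $\hW_k$ is the inverse asymptotic covariance matrix of the estimator on the segment containing $k$. For independent data this is $\Gamma(P)^{-1}$ if $k\le k^*$ and $\Gamma(Q)^{-1}$ otherwise. This is the statistic defined in \citet[equation~(3)]{KR}.
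\item[$(\Psi)$] $\hW_k=\widehat\Psi^{-1}$ does not depend on $k$, and $\widehat\Psi$ converges in probability to a positive definite $\Psi$. Compare their equation~(6).
\item[$(L)$] $\hW_k$ is the average of $\Gamma(\cdot)^{-1}$ evaluated at the empirical laws of the two windows. Their Section~5.3 averages inverse local covariance estimators in the same way. We use this choice only for independent data with finite support and invertible $\Sigma(P_t)$, $0\le t\le1$.
\end{itemize}

\subsection{Signal and Displacement}
Let $W_\pm(u)$ be the limit of the weight at $k=k^*\pm uG$. It is constant in $u$ under $(\Gamma)$ and $(\Psi)$, while under $(L)$
\[
W_-(u)=\tfrac12\big(\Gamma(P)^{-1}+\Gamma(P_{1-u})^{-1}\big),\qquad
W_+(u)=\tfrac12\big(\Gamma(P_u)^{-1}+\Gamma(Q)^{-1}\big).
\]
For $0\le u\le1$ we define the \emph{signal} $S=\max(S_-,S_+)$ by
\[
S_-(u)=\|\theta_{1-u}-\theta_0\|^2_{W_-(u)},\qquad S_+(u)=\|\theta_1-\theta_u\|^2_{W_+(u)}.
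\]
The smallest maximizer of $S$ is called the \emph{displacement} $b$ of the change.

\subsection{Examples}\label{s:ex}
The following estimating functions cover those in Section~2.3 of \citet{KR}.
\begin{enumerate}[(E1)]
\item \emph{Location.} Here $\X=\Theta=\R^p$ and $H(x,\theta)=\psi(x-\theta)$, where $\psi(0)=0$ and $\psi$ is the gradient of a function with everywhere positive definite Hessian. The identity gives the mean. The componentwise arctangent gives their median-like estimator.
\item \emph{Mean and variance.} Here $H(x,(\mu,\sigma^2))=(x-\mu,(x-\mu)^2-\sigma^2)^T$ with $\X=\R$ and $\Theta=\R\times(0,\infty)$.
\item \emph{Linear regression.} Here $H((y,x),\theta)=z(y-z^T\theta)$ with $z=(1,x^T)^T$, $\X=\R\times\R^{p-1}$ and $\Theta=\R^p$.
\item \emph{Poisson regression with identity link.} Here $H((y,x),\theta)=z\,(y/z^T\theta-1)$ with $z=(1,x)^T$, $\X=\mathbb N_0^2$ and $\Theta=(0,\infty)^2$. The same function is used for Poisson autoregression.
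\end{enumerate}

\section{Localization of the MOSUM-Wald Estimator}\label{s:main}
\subsection{Localization Rates for a Given Change}
\begin{theorem}\label{t:rate}
Let Assumption~\ref{a:data} hold.
\begin{enumerate}[(a)]
\item For each of the three weights, the distance from $|\hk-k^*|/G$ to $\argmax S$ tends to zero in probability. In particular, $\Pr(|\hk-k^*|>cG)\to1$ for every $c<b$.
\item Under $(\Gamma)$ or $(\Psi)$, if $S(u)\le S(0)-cu$ on $[0,1]$ for some $c>0$, then $\hk-k^*=O_P(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:range}
\citet{KR} maximize over the interval on which the statistic exceeds a threshold. Under the assumptions of their Proposition~3.1, this interval lies in $[k^*-G,k^*+G]$ with probability tending to one. Their threshold tends to zero on the scale of \eqref{e:est}, and $S_\pm>0$ on $[0,1)$ by Lemma~\ref{l:curve}. So the interval also contains all $k$ with $|k-k^*|\le(1-\eta)G$, for any fixed $\eta>0$. Since $S(1)=0$, the two maximizations agree with probability tending to one. Our results therefore apply to each change point in their multiple change setting.
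\end{remark}

\begin{definition}
$H$ is of \emph{ratio type} if there are $r:\X\to\R^p$, $s:\X\to\R$ and invertible matrices $A(\theta)$, differentiable in $\theta$, such that
\begin{equation}\label{e:ratio}
H(x,\theta)=A(\theta)\big(r(x)-s(x)\,\theta\big)\qquad\text{for all }x\in\X,\ \theta\in\Theta.
\end{equation}
\end{definition}
The parameter is then $Pr/Ps$. Examples are mean vectors, weighted means and conditional means given a fixed event.

\begin{theorem}\label{t:pos}
Let $p=1$ or let $H$ be of ratio type. Then $\hk-k^*=O_P(1)$ under $(\Gamma)$ and under $(\Psi)$, for every change satisfying Assumption~\ref{a:data}.
\end{theorem}

\subsection{Classification of Estimating Functions}\label{s:class}
For the converse it suffices to consider independent observations with finite support. Call a finitely supported law $P$ \emph{identified at $\theta$} if $PH(\theta)=0$ and $V(P)$ is invertible. Call it \emph{regular} if in addition $\Sigma(P)$ is invertible.

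\begin{assumption}\label{a:id}
If $P$ is identified at $\theta$, then $PH$ has no other zero in $\Theta$. At every $\theta\in\Theta$ there is a regular law.
\end{assumption}

A pair $(P,Q)$ is \emph{admissible} if all $P_t$ are regular and $\theta_0\neq\theta_1$. Independent observations from an admissible pair satisfy Assumption~\ref{a:data} for any compact neighbourhood $K\subset\Theta$ of the curve $\{\theta_t\}$. As in \citet{KR}, the laws need not follow a parametric model. Let $\beta_\Gamma$ and $\beta_L$ be the suprema of the displacement over all admissible pairs under $(\Gamma)$ and $(L)$. Let $\beta_\Psi$ be its supremum over all admissible pairs and all $\Psi$.

Under $(\Gamma)$ and $(L)$ the weights are determined by the laws, so the sample space has to offer enough of them. An identified law is \emph{flat in direction $m\ne0$} if $\ker\Sigma(P)=\R m$. This means that the values of $H(\cdot,\theta)$ on its support span $m^\perp$.

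\begin{assumption}\label{a:rich}
For all $\theta$ in a dense subset of $\Theta$, no nonzero polynomial on $\R^p$ vanishes on the set $M(\theta)$ of directions of flat laws at $\theta$.
\end{assumption}
It is sufficient that $M(\theta)$ has an interior point. We can now state the main result.

\begin{theorem}\label{t:main}
Let $p\ge2$, let Assumption~\ref{a:id} hold, and suppose that $H$ is not of ratio type.
\begin{enumerate}[(a)]
\item Then $\beta_\Psi\ge1/2$.
\item If Assumption~\ref{a:rich} holds as well, then $\beta_\Gamma\ge2-\sqrt2$ and $\beta_L\ge2-\sqrt2$.
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{t:rate} and~\ref{t:pos} this answers our question.

\begin{corollary}
Let Assumption~\ref{a:id} hold and, if $p\ge2$, also Assumption~\ref{a:rich}. For the weights $(\Gamma)$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\hk-k^*=O_P(1)$ for every admissible pair.
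\item There is $c<2-\sqrt2$ such that $\limsup_n\Pr(|\hk-k^*|\le cG)>0$ for every admissible pair.
\item $p=1$ or $H$ is of ratio type.
\end{enumerate}
\end{corollary}

The pairs constructed in the proof can be taken arbitrarily close in total variation, so the failure does not require a large change. They do have ill-conditioned weight matrices. Section~\ref{s:ill} includes an example with well-conditioned weights.

\subsection{Sharpness}
\begin{theorem}\label{t:sharp}
\begin{enumerate}[(a)]
\item For mean and variance (E2), $\beta_\Psi=1/2$ and $\beta_\Gamma=2-\sqrt2$.
\item For linear regression (E3) with $p=2$, $\beta_\Psi=\beta_\Gamma=\beta_L=1$.
\end{enumerate}
\end{theorem}
By (a), the constants for $\beta_\Psi$ and $\beta_\Gamma$ in Theorem~\ref{t:main} are best possible. By (b), the bound $|\hk-k^*|<G$ of \citet{KR} cannot be replaced by $cG$ for any $c<1$. The changes used for (b) affect the law of the regressor as well as the coefficients.

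\section{Regularity Conditions in the Examples}\label{s:reg}
The assumptions of Section~\ref{s:class} concern $H$ alone and can be checked using laws with few atoms.

\begin{theorem}\label{t:ex}
For $p\ge2$, Examples (E1)--(E4) satisfy Assumptions~\ref{a:id} and~\ref{a:rich}. None of them is of ratio type, except for (E1) with linear $\psi$.
\end{theorem}
Among these multivariate examples, the mean vector is thus the only parameter whose changes are always localized correctly. In (E1), every bounded $\psi$ has error $O_P(1)$ in dimension one, and a worst-case error of at least $(2-\sqrt2)G$ in every higher dimension.

\section{Illustrations in Correctly Specified Models}\label{s:ill}
\paragraph{Gaussian mean shift.}
Apply (E2) to independent data with $P=N(0,1)$ and $Q=N(5,1)$. Both covariance matrices equal $\operatorname{diag}(1,2)$, and $\theta_t=(5t,\,1+25t(1-t))^T$. Under $(\Gamma)$,
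\[
S(u)=25(1-u)^2+\tfrac{625}2u^2(1-u)^2,\qquad S'(u)=-25(1-u)(10u-1)(5u-2).
\]
As $S(0)=25<27=S(2/5)$, we obtain $|\hk-k^*|/G\to2/5$ in probability.

\paragraph{Median-like estimator.}
Apply the componentwise arctangent to independent data with $P=N(0,\sigma^2C)$ and $Q=N(d,\sigma^2C)$. Take $d=(1,2)^T$, $\ell=(2,-1)^T$ and $C^{-1}=\ell\ell^T+\eps I$. Here $\Gamma(P)=\Gamma(Q)$, so pooling the true covariance matrices makes no difference. As $\sigma\to0$ we have $\Gamma(P)/\sigma^2\to C$, and $\theta_t$ converges uniformly to the curve for $\sigma=0$. That curve starts in direction $(\arctan1,\arctan2)^T$, which is not orthogonal to $\ell$, whereas $\ell^Td=0$. Hence $\sigma^2S(0)\to5\eps$, while the limit of $\sigma^2\max S$ has a positive lower bound independent of $\eps$. Choosing first $\eps$ and then $\sigma$ small gives $b>0$ under $(\Gamma)$.

\paragraph{Level shift in an autoregression.}
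Consider a Gaussian AR(1) series with coefficient $\phi$ and variance one, whose mean changes from $a$ to $a+\delta$, $\delta\ne0$. Fit intercept and slope by least squares and take $\Psi=I$. With $v_t=t(1-t)\delta^2$,
\[
\theta_t=\Big(\frac{(a+t\delta)(1-\phi)}{1+v_t},\ \frac{\phi+v_t}{1+v_t}\Big)^T .
\]
As $a\to\infty$, $a^{-2}S(u)\to(1-\phi)^2v_u^2/(1+v_u)^2$ uniformly. Hence $b\to1/2$, however small $\delta$ is.

\section{Conclusion}\label{s:concl}
The Wald statistic detects changes for general estimating functions, but locates all of them only for scalar parameters and ratios of expectations. In the remaining cases it is advisable to follow detection by a separate localization step. The score statistic is a natural candidate: by Lemma~\ref{l:curve}, every point $\theta_t$ is an inspection parameter at which the change is detectable in the sense of \citet{KR}.

Our classification does not cover non-smooth estimating functions or other weights, such as the inverse of a pooled covariance matrix. For $(L)$ we prove only the lower bound. Finally, the worst case is taken over all admissible laws, and a narrower model, such as the correctly specified Poisson autoregression, may behave better. There Theorem~\ref{t:rate} reduces the question to the study of the signal.

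\appendix
\section*{Appendix}
\section{Proofs of Section 3.1}
\begin{lemma}\label{l:curve}
Under Assumption~\ref{a:data} the curve $t\mapsto\theta_t$ is injective and continuously differentiable, with
\[
\dot\theta_t=-V(P_t)^{-1}(Q-P)H(\theta_t)\ne0\qquad\text{for all }t\in[0,1].
\]
\end{lemma}
\begin{proof}
The formula follows from the implicit function theorem and the uniqueness of the zeros. If $(Q-P)H(\theta_t)=0$, then $P_tH(\theta_t)=0$ gives $PH(\theta_t)=QH(\theta_t)=0$, so that $\theta_0=\theta_1$, a contradiction. Injectivity follows because $\theta_t=\theta_{t'}$ implies $(t-t')(Q-P)H(\theta_t)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:rate}}]
We use the uniform ergodic theorem \citep{Rao}: if $F(x,\cdot)$ is continuous on $K$ and $\sup_K\|F\|$ is integrable, then the averages of $F$ along a stationary ergodic sequence converge to their expectation almost surely, uniformly on $K$. It applies in reversed time as well. By stationarity, for $F\in\{H,\nabla H\}$, any integers $a_n$ and any $\xi_n\to\infty$,
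\begin{equation}\label{e:lln}
\sup_{j\ge\xi_n}\sup_{\theta\in K}\Big\|\frac1j\sum_{i=1}^jF(X^{(1)}_{a_n\pm i},\theta)-PF(\theta)\Big\|=o_P(1),
\end{equation}
and likewise for $X^{(2)}$ and $Q$.

(a) The sum over any window in \eqref{e:est} is a sum or difference of two sums of length at most $2G$ that start at $k^*$. Hence the window averages of $H$ and $\nabla H$ equal $P_tH+o_P(1)$ and $P_t\nabla H+o_P(1)$, uniformly over $K$ and over all windows. Here $t$ is the fraction of the window after $k^*$.

Let $\bar H$ be such an average of $H$. With probability tending to one, all the maps $\theta\mapsto\theta-V(P_t)^{-1}\bar H(\theta)$ are contractions of balls of a fixed small radius around $\theta_t$. So the local estimators exist. By compactness and uniqueness, $\|P_tH(\theta)\|$ is bounded away from zero on $\{(t,\theta)\in[0,1]\times K:\|\theta-\theta_t\|\ge\eta\}$ for each $\eta>0$. Thus the estimators equal $\theta_t+o_P(1)$ uniformly. Under $(L)$ the frequencies of the finitely many atoms converge uniformly, and hence so do the weights. Consequently,
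\begin{equation}\label{e:unif}
\max_{|k-k^*|\le G}\Big|\,\|\hD_k\|^2_{\hW_k}-S_\pm(|k-k^*|/G)\Big|=o_P(1),
\end{equation}
with the minus sign for $k\le k^*$. This gives $S(|\hk-k^*|/G)\ge\max S-o_P(1)$, and (a) follows from the continuity of $S$.

(b) As in \citet{EK} and \citet{KR}, we compare the statistic with its value at the change point. By (a) there is $\eta_n\to0$ with $\Pr(|\hk-k^*|\le\eta_nG)\to1$. It suffices to show $\Pr(\xi_n<|\hk-k^*|\le\eta_nG)\to0$ for every $\xi_n\to\infty$.

Consider $k=k^*-j$. If $S_-(0)<S(0)$, the range $0\le j\le\eta_nG$ is excluded by \eqref{e:unif}. Otherwise $S_-'(0)\le-c$. All remainders below are uniform in $\xi_n<j\le\eta_nG$. Put $R_j=\hth_{k^*-j+1,k^*-j+G}$, so that $R_0$ and $R_j$ are $\theta_1+o_P(1)$. Their estimating equations give
\[
\sum_{i=k^*-j+1}^{k^*-j+G}\big(H(X_i,R_j)-H(X_i,R_0)\big)
=\sum_{i=k^*+G-j+1}^{k^*+G}H(X_i,R_0)-\sum_{i=k^*-j+1}^{k^*}H(X_i,R_0).
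\]
Integrating $\nabla H$ along the segment from $R_0$ to $R_j$ shows that the left side is $G\,(V(Q)+o_P(1))(R_j-R_0)$. By \eqref{e:lln} the right side is $j\,((Q-P)H(\theta_1)+o_P(1))$. Therefore
\[
R_j-R_0=\frac jG\big(-\dot\theta_1+o_P(1)\big).
\]
For the left window, the entering and the leaving block both come from $P$. The same identity shows that its estimator moves by $(j/G)\,o_P(1)$. Since $\hW_k=\hW_{k^*}$ for $k\le k^*$,
\[
\|\hD_{k^*-j}\|^2_{\hW_{k^*}}-\|\hD_{k^*}\|^2_{\hW_{k^*}}
=\frac jG\big(-2\dot\theta_1^TW_-(\theta_1-\theta_0)+o_P(1)\big)=\frac jG\big(S_-'(0)+o_P(1)\big).
\]
With probability tending to one this is negative for all $j$ in the range.

For $k=k^*+j$ we may likewise assume $S_+(0)=S(0)$. We compare with $k^*+1$, which has the same weight as $k$. With the roles of the windows exchanged, the difference is $\frac{j-1}G(S_+'(0)+o_P(1))$, which is again negative.
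\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:pos}}]
If $H$ is of ratio type, then $r$ and $s$ are integrable, as is seen by using \eqref{e:ratio} at two points of $K$. Moreover $V(P_t)=-(P_ts)A(\theta_t)$, so $P_ts\neq0$ and
\[
\theta_t=\frac{P_tr}{P_ts}=\theta_0+\frac{t\,Qs}{P_ts}\,(\theta_1-\theta_0).
\]
Thus in both cases of the theorem $\theta_t=\theta_0+w(t)(\theta_1-\theta_0)$ for a real function $w$ with $w(0)=0$ and $w(1)=1$. By Lemma~\ref{l:curve}, $w'$ is continuous and has no zero, so $c=\min w'>0$. Both $w(1-u)$ and $1-w(u)$ lie in $[0,1-cu]$. Hence $S(u)\le(1-cu)S(0)$, and Theorem~\ref{t:rate}(b) applies.
\end{proof}

\section{Proofs of Section 3.2}
All measures in this section have finite support. We repeatedly use that if continuous functions on $[0,1]$ converge uniformly, then every limit point of their maximizers maximizes the limit. The first lemma reduces the signal to one linear functional of the curve.

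\begin{lemma}\label{l:reduce}
Let Assumption~\ref{a:id} hold. Let $P$ be identified, let $P_t$ be regular for $0<t\le1$, and let $\theta_0\ne\theta_1$. For $\ell\ne0$ put $g(t)=\ell^T(\theta_t-\theta_0)$.
\begin{enumerate}[(a)]
\item If $P$ is regular, then $\beta_\Psi$ is at least the smallest maximizer of
$u\mapsto\max\{g(1-u)^2,(g(1)-g(u))^2\}$.
\item If $P$ is flat in direction $m$, $\ell=V(P)^Tm$ and $\kappa=Q(m^TH(\cdot,\theta_0))^2>0$, then $\beta_\Gamma$ and $\beta_L$ are at least the smallest maximizer of $u\mapsto g(1-u)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $\Psi^{-1}=\ell\ell^T+\eps I$ and let $\eps\to0$.

For (b), rescale $m$ so that $\|\ell\|=1$. We may assume $g(1)^2<\max g^2$, as otherwise the asserted bound is zero. The matrix $\Gamma_t=\Gamma(P_t)$ is continuously differentiable in $t$, and $\ker\Gamma_0=\R\ell$. With $\varphi_t=\ell^TV(P_t)^{-1}H(\cdot,\theta_t)$ we have $\ell^T\Gamma_t\ell=P_t\varphi_t^2$. Since $\varphi_0=m^TH(\cdot,\theta_0)$ vanishes $P$-almost surely, the derivative of this expression at $t=0$ is $\kappa$.

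By first order perturbation of a simple eigenvalue, the smallest eigenvalue of $\Gamma_t$ is $\kappa t+o(t)$. Its eigenprojection tends to $\ell\ell^T$, and the other eigenvalues stay away from zero. Hence $\kappa t\,\Gamma_t^{-1}$ is bounded on $(0,1]$ and tends to $\ell\ell^T$ as $t\to0$. Treating $t\le\sqrt\eps$ and $t>\sqrt\eps$ separately, we obtain
\begin{equation}\label{e:deg}
\sup_{\eps\le t\le1}\Big\|\kappa\eps\,\Gamma_t^{-1}-\frac\eps t\,\ell\ell^T\Big\|\to0\qquad(\eps\to0).
\end{equation}

For small $\eps$ the pair $(P_\eps,Q)$ is admissible. Its mixtures are $P_{\tau(t)}$ with $\tau(t)=\eps+(1-\eps)t$. Under $(\Gamma)$, \eqref{e:deg} shows that its signals satisfy $\kappa\eps S_-(u)\to g(1-u)^2$ and $\kappa\eps S_+(u)\to0$ uniformly. Under $(L)$, \eqref{e:deg} and $|g(\tau)|\le C\tau$ give, uniformly in $u$,
\begin{align*}
2\kappa\eps\,S_-(u)&=\Big(1+\frac{\eps}{\tau(1-u)}\Big)\big(g(\tau(1-u))-g(\eps)\big)^2+o(1)=g(1-u)^2+o(1),\\
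2\kappa\eps\,S_+(u)&=\frac\eps{\tau(u)}\big(g(1)-g(\tau(u))\big)^2+o(1)\le g(1)^2+o(1).
\end{align*}
In both cases $S$ and $S_-$ have the same maximizers for small $\eps$, and the assertion follows.
\end{proof}

We treat the two parts of Theorem~\ref{t:main} together. In part (a), an \emph{anchor at $\theta$} is a pair $(P,m)$ with $P$ regular at $\theta$ and $m\ne0$ arbitrary. In part (b) it is a pair with $P$ flat at $\theta$ in direction $m$. In either case there is a dense set $D\subset\Theta$ with the following property:
\begin{equation}\label{e:dense}
\text{for $\theta\in D$, a polynomial in $m$ that vanishes for all anchors at $\theta$ is zero.}
\end{equation}

Given an anchor, put $V=V(P)$ and $\ell=V^Tm$. For a signed measure $\nu$, let $\vartheta(h)$ be the zero of $(P+h\nu)H$ near $\theta$. Differentiating the defining equation twice gives
\begin{align}
w_\nu&:=\vartheta'(0)=-V^{-1}\nu H(\theta),\notag\\
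q(\nu)&:=\ell^T\vartheta''(0)=-m^T\big(2\,\nu\nabla H(\theta)\,w_\nu+P\nabla^2H(\theta)[w_\nu,w_\nu]\big).\label{e:q}
\end{align}
We call the anchor \emph{bent} if there is $\nu$ with $\ell^Tw_\nu=0$ and $q(\nu)\ne0$. The next lemma shows that any amount of bending produces the full displacement.

\begin{lemma}\label{l:bent}
If there is a bent anchor, the conclusion of the respective part of Theorem~\ref{t:main} holds.
\end{lemma}
\begin{proof}
We first make $\nu$ positive. Let $R$ be regular at $\theta$, and let $Z$ be the union of the supports of $R$ and $\nu$. The values of $H(\cdot,\theta)$ on the support of $R$ span $\R^p$. Start with the counting measure on $Z$, add a signed measure on the support of $R$ that cancels its integral of $H(\cdot,\theta)$, and then add a large multiple of $R$. This yields a measure $\mu$ on $Z$ with positive mass at each point and $\mu H(\theta)=0$. Now $w_{\nu+c\mu}=w_\nu$, and $q(\nu+c\mu)$ is affine in $c$ and nonzero at $c=0$. Replacing $\nu$ by $\nu+c\mu$ for a suitable large $c$, we may assume that $\nu$ has positive mass at each point of $Z$.

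Fix $t_0\in(\sqrt2-1,1/2)$ and $x_0\in Z$ with $m^TH(x_0,\theta)\neq0$. Let $\rho$ be the multiple of $\delta_{x_0}$ with $\ell^Tw_\rho=-t_0\,q(\nu)$. For small $h>0$ the measure $h\nu+h^2\rho$ has positive mass at each point of $Z$. Let $Q$ be the probability law proportional to $P+h\nu+h^2\rho$. Then $P_t$ is proportional to $P+t'(h\nu+h^2\rho)$, where $t'=t+O(h)$ uniformly in $t$.

By the implicit function theorem all $P_t$ are identified for small $h$, with $\theta_t=\theta+O(h)$. They are regular for $t>0$, because the values of $H(\cdot,\theta_t)$ on $Z$ still span $\R^p$. Taylor's formula gives, uniformly in $t$,
\[
g(t)=\ell^T(\theta_t-\theta)=\tfrac12q(\nu)\,h^2\big(f(t)+O(h)\big),\qquad f(t)=t^2-2t_0t .
\]
Since $f(1)\neq0$ and $Q$ charges $x_0$, Lemma~\ref{l:reduce} applies for small $h$.

Our choice of $t_0$ gives $|f(t_0)|=t_0^2>1-2t_0=|f(1)|$, so $t_0$ is the only maximizer of $|f|$. In part (b), letting $h\to0$ yields $\beta_\Gamma,\beta_L\ge1-t_0$. Now let $t_0\downarrow\sqrt2-1$.

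In part (a), note that $f(1)-f(u)=(1-t_0)^2-(u-t_0)^2$ is nonnegative on $[0,1]$. Its only maximizer is $t_0$, and its maximum exceeds $t_0^2=\max|f|$. Letting $h\to0$ yields $\beta_\Psi\ge t_0$. Now let $t_0\uparrow1/2$.
\end{proof}

\begin{lemma}\label{l:rigid}
Let $p\ge2$, and let Assumption~\ref{a:id} and \eqref{e:dense} hold. If no anchor is bent, then $H$ is of ratio type.
\end{lemma}
\begin{proof}
\emph{Step 1: normalization.} Fix $\theta^*\in\Theta$ and a regular law $R$ at $\theta^*$. Choose $x_1,\dots,x_p$ such that the matrix $B(\theta)$ with columns $H(x_i,\theta)$ is invertible on a neighbourhood $U$ of $\theta^*$. On $U$ replace $H$ by $B^{-1}H$, and replace the direction $m$ of an anchor at $\theta$ by $B(\theta)^Tm$. This changes neither the zeros $\vartheta(h)$ nor $\ell$, and it preserves \eqref{e:dense}. So in Steps 1--4 we may assume that $H(x_i,\cdot)$ is constant and equal to the $i$th unit vector.

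The map $a(\theta)=RH(\theta)$ has an invertible Jacobian at $\theta^*$. Shrink $U$ so that $a$ is a diffeomorphism from $U$ onto an open cube.

Let $(P,m)$ be an anchor at $\theta\in U\cap D$, and take $x\in\X$, $\gamma\in\R$ and $w$ with $m^TVw=0$. Choose $\gamma_1,\dots,\gamma_p$ such that $\nu=\gamma\delta_x+\sum_i\gamma_i\delta_{x_i}$ satisfies $\nu H(\theta)=-Vw$. Then $w_\nu=w$ and $\nu\nabla H(\theta)=\gamma\nabla H(x,\theta)$. As the anchor is not bent, \eqref{e:q} vanishes for every $\gamma$. Therefore
\begin{equation}\label{e:two}
m^T\nabla H(x,\theta)\,w=0\quad\text{and}\quad m^TP\nabla^2H(\theta)[w,w]=0\qquad\text{whenever }m^TVw=0 .
\end{equation}

\emph{Step 2: separation of variables.} By the first identity in \eqref{e:two}, every row vector $m^T\nabla H(x,\theta)$ is a multiple of $m^TV$. So is their $R$-average $m^T\nabla a(\theta)$. Hence $m^T\nabla H(x,\theta)$ and $m^T\nabla a(\theta)$ are linearly dependent. This is a polynomial condition on $m$, so by \eqref{e:dense} it holds for all $m$. Every nonzero vector is thus a left eigenvector of $\nabla H(x,\theta)\nabla a(\theta)^{-1}$, and this matrix is a multiple of the identity. By continuity the same is true for all $\theta\in U$.

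As a function of $y=a(\theta)$ on the cube, $H(x,\cdot)$ therefore has Jacobian $c(x,y)I$. Its $i$th component depends on $y_i$ only. So $c(x,y)$ is a function of $y_1$ alone and also of $y_2$ alone, and is constant in $y$. We obtain
\begin{equation}\label{e:sep}
H(x,\theta)=c(x)\,a(\theta)-v(x),\qquad x\in\X,\ \theta\in U,
\end{equation}
for some $c:\X\to\R$ and $v:\X\to\R^p$.

\emph{Step 3: the map $a$ is projective.} For an anchor at $\theta\in U\cap D$, \eqref{e:sep} gives $V=(Pc)\nabla a$, so $Pc\ne0$, and $P\nabla^2H=(Pc)\nabla^2a$. The second identity in \eqref{e:two} now says that $m^T\nabla^2a[w,w]=0$ whenever $m^T\nabla a\,w=0$. Insert $w=(\nabla a)^{-1}Jm$ for a fixed skew-symmetric $J$. The result is a polynomial identity in $m$, which by \eqref{e:dense} holds for all $m$. Every vector orthogonal to $m\ne0$ has the form $Jm$. Hence
\[
F(w)=(\nabla a)^{-1}\nabla^2a[w,w]
\]
is a multiple of $w$ for every $w$. By continuity this holds throughout $U$.

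The rest of this step is classical, and we include it for completeness. The identities $F_i(w)w_k=F_k(w)w_i$ between polynomials imply $F(w)=-2(\lambda^Tw)w$ for a vector $\lambda=\lambda(\theta)$, which is continuously differentiable. By polarization,
\begin{equation}\label{e:proj}
\partial_i\partial_ka=-\lambda_i\,\partial_ka-\lambda_k\,\partial_ia .
\end{equation}
Put $C_{ik}=\partial_k\lambda_i+\lambda_i\lambda_k$. For $i\neq k$, evaluating $\partial_k(\partial_i\partial_ia)=\partial_i(\partial_i\partial_ka)$ by means of \eqref{e:proj} gives
\[
(2C_{ik}-C_{ki})\,\partial_ia=C_{ii}\,\partial_ka .
\]
The vectors $\partial_ia$ and $\partial_ka$ are independent. So $C_{ii}=0$ and $C_{ki}=2C_{ik}=4C_{ki}$, that is, $C=0$.

In particular $\partial_k\lambda_i=\partial_i\lambda_k$. On a ball $U'\subset U$ around $\theta^*$ we can thus write $\lambda=\nabla\log\chi$ with $\chi>0$. Then $\partial_i\partial_k\chi=\chi C_{ik}=0$, and \eqref{e:proj} gives $\partial_i\partial_k(\chi a)=0$. Both $\chi$ and $\chi a$ are affine, so
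\[
\chi(\theta)\binom{a(\theta)}1=E\binom\theta1,\qquad\theta\in U',
\]
for a constant square matrix $E$. It is invertible because $a(U')$ is open.

\emph{Step 4: local representation.} Define $\binom rs=E^{-1}\binom vc$. For $\theta\in U'$ and any signed $\nu$, \eqref{e:sep} shows that
\[
\nu H(\theta)=0\iff\binom{\nu v}{\nu c}\in\R\binom{a(\theta)}1\iff\binom{\nu r}{\nu s}\in\R\binom\theta1\iff\nu(r-s\theta)=0 .
\]
The linear maps $\nu\mapsto\nu H(\theta)$ and $\nu\mapsto\nu(r-s\theta)$ into $\R^p$ have the same kernel, and the first is onto. Hence they differ by an invertible matrix $A(\theta)$, which is \eqref{e:ratio} on $U'$. Evaluation at $x_1,\dots,x_p$ shows that $A$ is differentiable. Undoing the normalization changes only $A$.

\emph{Step 5: global representation.} Suppose that $(r,s)$ and $(r',s')$ both give \eqref{e:ratio} on a nonempty open set $O$. Put $\Lambda\nu=\binom{\nu r}{\nu s}$ and define $\Lambda'$ likewise. Both maps have the kernel $\{\nu:\nu H=0\text{ on }O\}$. If $R$ is regular at $\theta\in O$, then $\Lambda R=(Rs)\binom\theta1$, and $Rs\neq0$ because $V(R)=-(Rs)A(\theta)$. The same holds for $\Lambda'$.

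Thus both maps are onto $\R^{p+1}$, and $\Lambda'=N\Lambda$ for an invertible $N$ that has every $\binom\theta1$, $\theta\in O$, as an eigenvector. The multiples of these vectors cover an open set, which cannot lie in finitely many proper subspaces. So $N$ is a multiple of the identity. The local pairs $(r,s)$ therefore agree on overlaps up to a nonzero factor, which can be absorbed into $A$. As $\Theta$ is connected, one pair serves for all of $\Theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}}]
By Lemma~\ref{l:rigid} there is a bent anchor, so Lemma~\ref{l:bent} applies.
\end{proof}

\section{Proofs of Section 3.3}
\begin{proof}[\textbf{Proof of Theorem~\ref{t:sharp}}]
(a) The lower bounds follow from Theorems~\ref{t:main} and~\ref{t:ex}. If the means of $P$ and $Q$ differ by $\delta$, then
\begin{equation}\label{e:parab}
\theta_t=\theta_0+t\,d+t(1-t)\,e,\qquad d=\theta_1-\theta_0\neq0,\quad e=(0,\delta^2)^T .
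\end{equation}
Under $(\Psi)$, with $W=\Psi^{-1}$,
\[
S(u)=(1-u)^2\|d\|_W^2+2u(1-u)^2|d^TWe|+u^2(1-u)^2\|e\|_W^2 .
\]
For $u>1/2$ a termwise comparison gives $S(1-u)>S(u)$. So $b\le1/2$.

Under $(\Gamma)$, let $u\in(0,1)$ maximize $S$ and put $t=1-u$. Then $t$ maximizes $\|\gamma(\cdot)\|_W$ on $[0,1]$, either for $\gamma(\tau)=\theta_\tau-\theta_0$ and $W=W_-$, or for $\gamma(\tau)=\theta_1-\theta_{1-\tau}$ and $W=W_+$. Consider $f(\tau)=\gamma(t)^TW\gamma(\tau)/\|\gamma(t)\|_W^2$. This polynomial of degree at most two satisfies $f(0)=0$, $f(t)=1$ and $|f|\le1$ on $[0,1]$. Hence $f'(t)=0$ and $f(\tau)=\tau(2t-\tau)/t^2$. Now $f(1)\ge-1$ means $t^2+2t-1\ge0$, so $u\le2-\sqrt2$.

(b) Fix $0<\eta<1/2$. Under $Q$, let $x$ be uniform on $\{0,1\}$ and let $y$ be independent of $x$ and uniform on $\{0,2\}$. Under $P$, let $x=0$ with probability $\eta$ and $x=1$ otherwise, and let $y$ have conditional mean zero. Under $P_t$ the fitted values at $x=0$ and $x=1$ are
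\[
f_0(t)=\frac t{t+2\eta(1-t)},\qquad f_1(t)=\frac t{t+2(1-\eta)(1-t)} .
\]
For $\ell=(1/2,-1/2)^T$ we have $g=f_0-f_1/2$. This function satisfies $0\le g(t)\le1-t/4$ and $g(1)=1/2$, and $g(\sqrt\eta)\to1$ as $\eta\to0$. Hence the maximizers of $g^2$ tend to zero, while $|g(1)-g|\le1/2$. If $y$ is an independent random sign under $P$, then all $P_t$ are regular, and Lemma~\ref{l:reduce}(a) gives $\beta_\Psi=1$.

For the other weights let $y=0$ under $P$. Choose $m$ such that the affine function $x\mapsto m^Tz$ equals $1/\eta$ at $x=0$ and $-1/(2(1-\eta))$ at $x=1$. Then $P(zz^T)m=\ell$, and $m^Tz$ vanishes at some $x_0\in(0,1)$. Let $P^\omega$ be the mixture of $P$, with weight $1-\omega$, and the uniform law on the two points $(y,x)=(\pm1,x_0)$, with weight $\omega\in(0,1)$. It is flat at $\theta=0$ in direction $m$, and $V(P^\omega)^Tm=-(1-\omega)\ell$. The pair $(P^\omega,Q)$ satisfies the conditions of Lemma~\ref{l:reduce}(b), and its curve converges uniformly to that of $(P,Q)$ as $\omega\to0$. Letting first $\omega\to0$ and then $\eta\to0$ gives $\beta_\Gamma=\beta_L=1$.
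\end{proof}

\section{Proofs of Section 4}
\begin{proof}[\textbf{Proof of Theorem~\ref{t:ex}}]
In (E2) the zero of $PH$ is given explicitly. In the other examples $PH$ is the gradient of a concave function on a convex set, so a zero with invertible Jacobian is the only one. It remains to construct regular and flat laws and to exclude \eqref{e:ratio}.

(E1) The matrix $V(P)$ is always negative definite, and the range of $\psi$ contains a neighbourhood of zero. Take a basis of short vectors $v_i$ of $\R^p$ or of $m^\perp$, and the uniform law on the points where $H(\cdot,\theta)=\pm v_i$. This law is regular in the first case and flat in direction $m$ in the second.

Suppose that \eqref{e:ratio} holds. Then $H(x,x)=0$ gives $r(x)=s(x)x$, and differentiation at $\theta=x$ gives $\nabla\psi(0)=s(x)A(x)$. So $s$ is continuous without zeros, and
\[
\psi(y)=\frac{s(\theta+y)}{s(\theta)}\,\nabla\psi(0)\,y\qquad\text{for all }\theta,y .
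\]
The ratio cannot depend on $\theta$. By Cauchy's functional equation it equals $e^{\zeta^Ty}$ for some $\zeta$. Then $\nabla\psi(y)=e^{\zeta^Ty}\nabla\psi(0)(I+y\zeta^T)$ is singular wherever $\zeta^Ty=-1$. Hence $\zeta=0$ and $\psi$ is linear.

(E2) Here $V(P)=-I$, and every three-point law with mean $\mu$ and variance $\sigma^2$ is regular. For each $c>0$ there is a law with these moments on the two points $\mu+\sigma c$ and $\mu-\sigma/c$. Its values of $H$ span the line through $(1,\sigma(c-1/c))^T$. So $M(\theta)$ has interior points. For $\delta\ne0$ the curve \eqref{e:parab} is not contained in a line, which excludes \eqref{e:ratio} by the proof of Theorem~\ref{t:pos}.

(E3) For a regular law take $p$ independent design vectors $z$, each with residuals $\pm1$ of equal mass. If $(m_2,\dots,m_p)\ne0$, then $p-1$ of these vectors can be chosen in $m^\perp$. Replacing the residuals at the remaining one by zero gives a law that is flat in direction $m$.

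(E4) For a regular law take two design points, each with a nondegenerate finitely supported conditional law of $y$ with mean $z^T\theta$. The parameters for which $(1,x_1)\theta$ is an integer for some $x_1\in\mathbb N$ are dense. For such $\theta$ let $y$ equal this integer at $x_1$, and keep a nondegenerate conditional law at any other design point $x_0$. This law is flat in direction $(x_0,-1)^T$. So $M(\theta)\cup\{0\}$ contains infinitely many lines through the origin of the plane, and no nonzero polynomial vanishes on it.

Finally, under \eqref{e:ratio} every law with $PH(\theta)=0$ has $P\nabla H(\theta)=-(Ps)A(\theta)$, which is zero or invertible. In (E3) and (E4), a law with a single design point and mean response $z^T\theta$ gives a matrix of rank one. Hence neither is of ratio type.
\end{proof}

\end{document}
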